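# The Price of Anonymous-Price Protection: Private Costs, Discount Quotas, and Data Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized discounts can create trade, but they also encourage sellers to raise the list price. A cap at the no-data price prevents this harm, yet a regulator who does not observe costs cannot compute the cap. We study what any unsubsidized rule can achieve without that information.

Our main result concerns a single seller with private cost, decreasing and convex marginal revenue, perfect identification of consumers, and no privacy cost. Among all rules that never reduce consumer surplus by more than a fraction $\delta$, the largest proportional profit gain that can be guaranteed across markets is exactly $\sqrt\delta$. A quota on the share of units sold at personalized prices attains this value using no information about demand or cost. It also attains the best guarantees for output and welfare.

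Exact protection can eliminate the value of data altogether. Suppose that any number of sellers have independent private costs, and that the no-data market is covered whenever one of them has its lowest cost. Without cross-subsidies, a rule that harms no consumer and no seller must then reproduce no-data payoffs almost surely. Extensions give guarantees for the quota under competition, privacy costs, and imperfect identification.

## 1. Introduction

A marketplace that sells targeting services operates two price channels. Identified consumers may receive personalized offers, and everyone else pays a list price. The channels are linked: a seller that can recover marginal buyers with discounts loses less by raising its list price. The right to purchase anonymously therefore does not preserve the terms that consumers had before data were used.

Liu, Lu, and Wang (2026) establish this point in a Hotelling marketplace and propose a remedy. If disclosure is voluntary and anonymous prices are capped at their no-data level, then no consumer or seller is harmed, and data can still create transactions (their Proposition 11). The cap, however, is a counterfactual price. It is no longer observed once the service operates, and it moves with costs that sellers know better than anyone else. Those authors leave its implementation open. This raises a basic question: *how much of the value of data can be realized while protecting consumers, when the no-data price is unknown?*

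### 1.1. Our Approach and Contributions

We let the regulator use any mechanism, including price caps, reporting schemes, taxes, rebates, and restrictions on information. The regulator may know demand and every consumer's valuation. It cannot observe marginal cost or inject outside funds.

Our first contribution identifies when exact protection leaves data worthless. Theorem 1 allows any number of sellers with independent private costs and any distribution of valuations and privacy costs. It rules out cross-subsidies. If the no-data market is covered whenever some seller has its lowest possible cost, then harmless data use creates no value. This holds even at higher costs, where many consumers go unserved.

Our second and main contribution is the exact worst-case trade-off between protection and value. Theorem 2 considers a single seller with convex marginal revenue, perfect identification, and no privacy cost. If consumers must always retain a fraction $1-\delta$ of their no-data surplus, the best guaranteed proportional gain in profit is $\sqrt\delta$. An optimal rule simply limits the *share of sales* made at personalized prices. A 10% limit guarantees about 10.5% more profit and output, at a cost to consumers of at most about 1.1% of their surplus.

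Third, we find the rule that maximizes the seller's profit at every cost when demand and a cost floor are known (Proposition 1). We also extend the quota to any number of competing sellers. Around a smooth, nondegenerate equilibrium with an active outside option, a small quota creates first-order value. Consumer harm and defensive willingness to pay for data are of second order (Proposition 2).

### 1.2. Literature Review

**Harmless personalization.** Bergemann, Brooks, and Morris (2015), Ali, Lewis, and Vasserman (2023), and Haghpanah and Siegel (2023) construct segmentations or disclosure equilibria that improve on the unsegmented market. Like the cap of Liu et al. (2026), these constructions are tailored to known costs. Anderson, Baik, and Larson (2023) analyze how targeted discounts interact with list prices. We ask how much of the improvement survives when protection must hold at every cost.

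**Segmentation with private costs.** K. H. Yang (2022) studies a broker who sells segmentations to a privately informed producer. Arieli et al. (2024) bound the regret of a designer who does not know the seller's cost. Deng et al. (2026) characterize the expected surplus pairs that segmentation can attain. Higueras (2023) regulates access to data robustly, and Munagala, Shen, and Xu (2024) confine prices to an interval. Our upper bounds cover price regulation and transfers as well as information design.

**Regulation.** We use the incentive constraints and envelope formula of Baron and Myerson (1982). Mishra and Patil (2025), the closest methodological antecedent, compare regulatory mechanisms cost by cost. Guo and Shmaya (2025) minimize worst-case regret, and Bergemann, Heumann, and Morris (2023) use ratio guarantees. F. Yang (2026) asks when a regulator with tax instruments should impose uniform pricing on a data-rich monopolist. Schlom (2024) studies regulation of the distribution of prices.

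The form of our instrument has a legal precedent: section 74.01 of Canada's Competition Act uses a sales-volume test for advertised reference prices. Our contribution is to derive the trade-off and prove that a quota attains it.

**Roadmap.** Section 2 sets out the model, Section 3 states the main results, and Section 4 extends them. Section 5 draws implications. The Appendix contains all proofs.

## 2. Model and the Value of Data under Private Costs

**Operational setting.** A platform connects $n$ sellers with a continuum of unit-demand consumers. A consumer has valuations $(v_1,\dots,v_n)$ and an outside option worth zero. She bears a privacy cost $c\ge0$ if her data are used, and she buys and discloses when indifferent. Seller $i$ privately knows its constant marginal cost $k_i\ge0$. Under *no data collection* (NDC, superscript $N$), sellers post uniform prices.

**Governance rules.** A *rule* is any game chosen by the regulator, together with an equilibrium of that game. It may depend on demand and on consumer types, but it can learn a seller's cost only from that seller's behavior. Let $Q_i(k_i)$ and $\Pi_i(k_i)$ be expected sales and profit. With independent costs, incentive compatibility and participation require
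$$
\Pi_i(k_i)\ge \Pi_i(k_i')+(k_i'-k_i)Q_i(k_i'),\qquad \Pi_i(k_i)\ge0. \tag{1}
$$
There is no outside subsidy, so the platform's net receipts $F$ are nonnegative at every cost profile.

*Data value*, $V_{\rm data}$, is the increase in the joint profit of the sellers and the platform relative to NDC. Access fees divide this amount between them. Social welfare $SW$ is joint profit plus consumer surplus $CS$.

**The discount quota.** Under the quota with parameter $\lambda\ge1$, a seller chooses its list price freely and must serve everyone who accepts it. It may also make personalized offers to consumers who disclose, subject to
$$
\text{total units sold}\ \le\ \lambda\times\text{units sold at the list price}.
$$
At most a share $1-1/\lambda$ of sales is therefore personalized. Disclosers retain access to the list price, so all consumers disclose when $c=0$.

### 2.1. Single-Seller Microfoundation

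For one seller, let $P(q)$ be inverse demand on $(0,\bar q)$, where $\bar q\le\infty$. Define marginal revenue, gross value, list-price consumer surplus, and total surplus by
$$
M(q)=P(q)+qP'(q),\qquad V(q)=\int_0^qP(t)\,dt,
$$
$$
S(q)=V(q)-qP(q),\qquad W(q,k)=V(q)-kq.
$$
The regulator knows that $k\in[\underline k,a)$, where $\underline k\ge0$ and $a=P(0+)\le\infty$.

Demand is *regular* if $P$ is twice continuously differentiable, $P'<0$, $M'<0$, $V$ is finite, and $\inf P<\underline k<a$. Let $\mathcal C$ be the class of regular demands for which $M$ is convex. It includes linear and exponential demand and, when $\underline k>0$, isoelastic demand with elasticity above one.

Under NDC the seller supplies $q^N=M^{-1}(k)$ at markup $m=P(q^N)-k$. Thus $\Pi^N=mq^N$ and $CS^N=S(q^N)$. Efficient output is $q^E=P^{-1}(k)$. Because $V$ is concave, every rule, including a randomized one, satisfies
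$$
SW(k)=\Pi(k)+F(k)+CS(k)\le W(Q(k),k). \tag{2}
$$

### 2.2. Scope, Extensions, and Limitations

Sections 3.2 and 3.3 assume one seller, perfect identification, and $c=0$. Privacy costs and noise only restrict what is feasible, so the upper bounds remain valid in their presence. Section 4 gives guarantees for the quota in richer settings, without claiming that those guarantees are optimal.

Sales records are verifiable throughout. We set commissions to zero. A commission $\gamma$ makes the seller behave as if its cost were $k/(1-\gamma)$, which preserves the quota's guarantees for output and consumer surplus.

## 3. Equilibrium under Protective Rules

### 3.1. Exact Protection: When Data Have No Value

Consider $n\ge1$ sellers and a unit mass of consumers whose valuations have finite means. Costs are independent, with positive densities on $[\underline k_i,\bar k_i]$. Fix a pure-strategy Bayesian equilibrium $p_i^N(k_i)$ under NDC in which every type earns positive expected profit. Write $m_i=p_i^N-k_i$, and let $Q_i^N(k_i)$ denote expected sales.

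A rule is *harmless* if the following hold at every cost profile:

- **(H1)** Each consumer's realized utility is at least her NDC utility.
- **(H2)** Each seller's profit is at least its NDC profit.
- **(H3)** No seller receives more than its own customers pay, net of rebates.

The first two conditions are the guarantees delivered by the cap of Liu et al. (2026). The third excludes cross-subsidies. A market is *covered* if almost every consumer buys.

**Theorem 1 (Limits of exact protection).**

**(A)** *Suppose that, for each $i$, the NDC market is covered when $k_i=\underline k_i$, for almost all rival costs. Then every harmless rule gives the NDC payoff to the platform, each seller, and almost every consumer, at almost every cost profile. In particular, $V_{\rm data}=0$ almost surely.*

**(B)** *Under the same coverage condition, replace (H1) by the requirement that no customer of any seller $i$ pays more than $k_i+(1+\varepsilon)m_i(k_i)$, where $\varepsilon\ge0$. Then*
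$$
\frac{\Pi_i(k_i)}{\Pi_i^N(k_i)}\le\left(1+\frac{\varepsilon}{Q_i^N(\underline k_i)}\right)\left(\frac{\Pi_i^N(\underline k_i)}{\Pi_i^N(k_i)}\right)^{\varepsilon/(1+\varepsilon)}.
$$

**(C)** *Suppose instead that, for some $i$, a positive expected mass of consumers with $v_i-c>\underline k_i$ buys nothing under NDC when $k_i=\underline k_i$. Then some harmless rule has positive expected data value.*

If $c=0$ and every consumer values each product above its cost floor, exactly one of (A) and (C) applies.

The mechanism is imitation. Any proportional gain allowed to a high-cost seller must be matched for every lower-cost type, which could otherwise adopt its prices. The lowest-cost type has no new consumers to reach, so it can gain only at someone else's expense.

In the Hotelling duopoly of Liu et al. (2026), with gross valuation $v$ and unit mismatch cost, the coverage condition holds whenever both cost floors are at most $v-3$. The mere possibility of such costs removes the cap's gains at every other cost.

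### 3.2. The Discount Quota: A Square-Root Law

We now allow consumers to bear a bounded loss. The first step is to describe the seller's response to a quota.

**Lemma 1 (Quota equilibrium).** *For regular demand, the seller's unique optimal output $Q^\lambda$ solves*
$$
k=M_\lambda(Q^\lambda),\qquad M_\lambda(Q):=\int_0^1M\big(Q\max\{u,1/\lambda\}\big)\,du. \tag{3}
$$
*It sells $q^\lambda=Q^\lambda/\lambda$ units at the list price $P(q^\lambda)$ and charges the next $Q^\lambda-q^\lambda$ consumers their valuations. Hence $CS^\lambda=S(q^\lambda)$ and $\Pi^\lambda=W(Q^\lambda,k)-S(q^\lambda)$.*

Call a rule *$\delta$-protective* for a demand curve if $CS(k)\ge(1-\delta)CS^N(k)$ at every cost. This is an aggregate requirement, so the rule may compensate consumers through transfers.

**Theorem 2 (Square-root law).** *Consider one seller with perfect identification and $c=0$. Let $\delta\in[0,1)$ and*
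$$
\lambda=\sqrt{\frac{1+\sqrt\delta}{1-\sqrt\delta}}.
$$

**(A) Guarantee.** *For every $P\in\mathcal C$, the quota is $\delta$-protective. At every cost it satisfies*
$$
\frac{V_{\rm data}}{\Pi^N}\ge\sqrt\delta,\qquad
\frac{Q-q^N}{q^N}\ge\sqrt\delta,\qquad
\frac{SW-SW^N}{\Pi^N}\ge\sqrt\delta-\frac\delta2. \tag{4}
$$
*Its list-price markup is at most $m/\sqrt{1-\delta}$.*

**(B) Upper bound.** *Let $\delta>0$ and let $P$ be any regular demand. Let $L_0=W(q^E,\underline k)-W(Q^\lambda,\underline k)$ be the quota's deadweight loss at $\underline k$. Every rule that gives consumers at least $CS^\lambda(k)$ at every cost satisfies*
$$
\frac{\Pi(k)}{\Pi^\lambda(k)}\le 1+\frac{L_0}{\Pi^\lambda(\underline k)}\left(\frac{\Pi^\lambda(k)}{\Pi^\lambda(\underline k)}\right)^{\ln\lambda}. \tag{5}
$$
*The right side tends to one as $k\uparrow a$.*

**(C) Optimality.** *Fix any linear demand in $\mathcal C$ and any rule that is $\delta$-protective for it. For each ratio in (4), the infimum over costs is at most the stated constant. Consequently,*
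$$
\max_{\text{rules }\delta\text{-protective on }\mathcal C}\ \ \inf_{P\in\mathcal C,\ k\in[\underline k,a)}\ \frac{V_{\rm data}}{\Pi^N}=\sqrt\delta,
$$
*and the same quota attains the best guarantees for output and welfare.*

The quota works by tying the right to discount to sales at the list price. Each list sale earns the right to make $\lambda-1$ personalized sales, and the best of these carry almost the list margin. To first order, the quota therefore multiplies the seller's entire NDC profit function by $\lambda$. Scaling a function does not move its maximizer. Profit rises at first order, while the list price changes only at second order.

Parts (B) and (C) show that more elaborate regulation cannot improve the guarantee, even with full knowledge of demand. The obstacle is the unknown cost. If cost were known, the cap would yield $V_{\rm data}\ge\Pi^N/2$ throughout $\mathcal C$ with no consumer loss. With private cost, the best guarantee at zero loss is zero.

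Part (A) also protects individuals: no consumer loses more than $m[(1-\delta)^{-1/2}-1]$. The restriction on demand matters, however. Theorem 1(B) shows that if the market can be saturated at the lowest cost, the seller's gain at a given cost is at most of linear order in the permitted markup increase.

### 3.3. Known Demand: The Frontier at Each Cost

Theorem 2(C) is a worst-case statement. A regulator who knows demand can do better than the quota at costs near the floor. The next result determines how much better, in terms of seller profit.

**Proposition 1 (Volume-indexed cap).** *Fix a regular demand and $\delta\in[0,1)$.*

**(A)** *One $\delta$-protective rule maximizes $\Pi(k)$ at every cost simultaneously. It requires a lower list price from a seller that chooses higher total sales. For $\delta=0$, the resulting list price equals the NDC price.*

**(B)** *For linear demand, this rule yields $Q=(1+x)q^N$ and $\Pi=(1+x-x^2/2+\delta/2)\Pi^N$, where $x\in(\sqrt\delta,1]$ solves*
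$$
\int_x^1\frac{1-u}{u^2-\delta}\,du=\ln\frac{a-\underline k}{a-k}. \tag{6}
$$

The proportional gain falls to $\sqrt\delta$ as the surplus $a-k$ becomes small relative to the cost range $a-\underline k$. The worst cases are thus markets with thin margins relative to cost uncertainty, and they need not be small markets.

For $\delta=0$ the convergence is slow. At the midpoint of the cost range, the gain is about $0.30\,\Pi^N$, compared with $0.5\,\Pi^N$ under a known cost. Accurate knowledge of demand and a tight cost floor are therefore valuable. The quota requires neither.

## 4. Extensions and Counterfactuals

Throughout this section, write $\sigma=\lambda-1$.

### 4.1. Competing Sellers

Let $n$ sellers know one another's costs. Assume perfect identification and $c=0$, and let the valuations of a unit mass of consumers have a density and finite means. Write $D_i(p)$ for list-price demand and $\pi_i(p)=(p_i-k_i)D_i(p)$.

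Call an NDC equilibrium $p^N$ *nondegenerate* if:

1. Each $p_i^N$ is the unique best response and earns $\pi_i^N>0$.
2. Demands are three times continuously differentiable near $p^N$.
3. At $p^N$, $\partial_i^2\pi_i<0$ for every $i$, and the matrix $(\partial_j\partial_i\pi_i)$ is nonsingular.
4. At $p^N$, $\sum_j\partial_jD_i<0$ for every $i$.

The last condition says that a common price increase drives some of each seller's customers to the outside option. Logit demand with an outside option satisfies all four conditions.

The platform adds one eligibility restriction to the quota. A subscriber may approach only consumers who would buy nothing at list prices and for whom its list offer is the best one.

Following Liu et al. (2026), let $G_i$ be seller $i$'s gain over NDC when everyone subscribes. Let $T_i$ be its loss relative to NDC when it alone does not subscribe. Both are measured before fees.

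**Proposition 2 (Quota under competition).** *Fix a nondegenerate NDC equilibrium. For every set of subscribers and all sufficiently small $\sigma$, there is a pure-strategy equilibrium with list prices $p^N+O(\sigma^2)$. In these equilibria, each consumer loses at most $O(\sigma^2)$, and*
$$
G_i=\sigma\pi_i^N+O(\sigma^2),\qquad T_i=O(\sigma^2).
$$
*When everyone subscribes, welfare rises by $\sigma\sum_i\pi_i^N+O(\sigma^2)$.*

To first order, a seller's willingness to pay for data, $G_i+T_i$, consists entirely of new trade. This holds for any number of rivals.

### 4.2. Privacy Costs and Imperfect Identification

Return to one seller. A discloser is identified with probability $\alpha\in(0,1]$, independently of her valuation, and then bears a common privacy cost $c$. Otherwise she remains anonymous.

Before disclosure, the seller announces its list price and the valuations eligible for offers. The platform enforces the price $v-c$ for eligible, identified consumers. This commitment, which is absent from the baseline of Liu et al. (2026), makes those consumers willing to disclose.

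**Proposition 3 (Robustness).** *Let $P\in\mathcal C$, and define*
$$
\theta(\sigma)=\left(1+\frac{\sigma^2}{2\alpha(1+\sigma)}\right)^{-1},\qquad \tilde k=k+\frac{c\sigma}{1+\sigma}.
$$
*If $\tilde k<a$, every optimal response to the quota satisfies*
$$
CS\ge\theta(\sigma)^2\,CS^N(\tilde k),\qquad \Pi\ge(1+\sigma)\,\theta(\sigma)\,\Pi^N(\tilde k).
$$

For $c=0$, the choice $\sigma=\sqrt{\alpha\delta}$ is $\delta$-protective and guarantees a proportional gain of $\sqrt{\alpha\delta}+O(\delta)$. A positive privacy cost adds a term of order $c\sigma$ to the bound on consumer loss. In a given market, the square-root guarantee therefore persists when $c$ is of order $\sqrt\delta$ or smaller. We do not obtain it for a fixed $c>0$ as $\delta\to0$.

### 4.3. Model-Based Counterfactuals

Table 1 evaluates Theorem 2(A). The bounds hold for every demand in $\mathcal C$ and every cost, so they require no calibration.

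**Table 1. Guarantees of the Discount Quota (percent, rounded)**

| Maximum personalized share of sales | 5 | 10 | 20 | 50 |
|---|---|---|---|---|
| Consumer-surplus loss, at most | 0.26 | 1.10 | 4.82 | 36 |
| List-markup increase, at most | 0.13 | 0.56 | 2.50 | 25 |
| Profit and output gain, at least | 5.12 | 10.50 | 21.95 | 60 |
| Welfare gain relative to $\Pi^N$, at least | 4.99 | 9.95 | 19.54 | 42 |

## 5. Conclusion and Managerial Implications

A cap at the no-data price relies on information that sellers have reason to conceal. Accounting for that incentive yields three lessons.

**First, state a tolerance for consumer loss.** Exact protection can leave data with no value. In the setting of Theorem 2, a tolerance of 1% guarantees a profit gain of 10%.

**Second, regulate the share of discounted sales.** A platform can audit this share from its transaction records. In the same setting, no rule that uses demand estimates, cost reports, or transfers has a better guarantee.

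**Third, direct discounts to unserved consumers.** Under the conditions of Proposition 2, this restriction makes defensive payments for data negligible relative to the value created.

The exact frontier under competition, or with a fixed positive privacy cost, remains open.

# Appendix

## EC.1. Preliminaries

**Envelope formula.** By (1), a seller's profit is convex in its cost, with subgradient $-Q$. Hence, as in Baron and Myerson (1982), $\Pi$ is locally Lipschitz and
$$
\Pi(k)=\Pi(k')+\int_k^{k'}Q(t)\,dt. \tag{EC.1}
$$
This applies in particular to NDC and to the quota.

**Regular demand.** For small $q$ we have $0\le qP(q)\le V(q)$, so $qP(q)\to0$ as $q\to0$. Therefore
$$
P(q)=\int_0^1M(uq)\,du,\qquad S(q)=q^2\int_0^1u\,[-P'(uq)]\,du. \tag{EC.2}
$$
It follows that $M(0+)=a$. Also, $S'=P-M>0$.

As $k\uparrow a$, we have $q^E\to0$, and every rule has $0\le\Pi\le V(q^E)$ whenever consumer surplus is nonnegative. Thus $\Pi^N$ and $\Pi^\lambda$ tend to zero. By (EC.1) and participation,
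$$
\Pi^N(k)=\int_k^aq^N(t)\,dt,\qquad \Pi(k)\ge\int_k^aQ(t)\,dt\quad\text{for every rule}. \tag{EC.3}
$$

**Convex marginal revenue.** If $P\in\mathcal C$, then (EC.2) shows that $P$ is convex and that $S(q)/q^2$ is nonincreasing. Since $P'(q^N)=-m/q^N$, we obtain
$$
P(t)-k\ge m\,(2-t/q^N),\qquad S(\theta q^N)\ge\theta^2S(q^N)\quad\text{for }\theta\in(0,1]. \tag{EC.4}
$$
In particular, $q^E\ge2q^N$, and the NDC deadweight loss is at least $\Pi^N/2$.

**Lemma EC.1 (Comparison).** *Let a reference rule satisfy $\Pi^*+CS^*=W(Q^*,k)$ with $Q^*\in(0,\bar q)$, and put $\mu=P(Q^*)-k$. Suppose another rule has $CS\ge CS^*$ at every cost. Then $g=\Pi-\Pi^*$ satisfies*
$$
g\le-\mu g'\quad\text{a.e.},\qquad g(\underline k)\le W(q^E(\underline k),\underline k)-W(Q^*(\underline k),\underline k).
$$

**Proof.** By (2), $F\ge0$, and concavity of $V$,
$$
g\le W(Q,k)-W(Q^*,k)\le\mu\,(Q-Q^*).
$$
By (EC.1), $Q-Q^*=-g'$ almost everywhere. The bound at $\underline k$ follows from the first inequality because $q^E$ maximizes $W$. ∎

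## EC.2. Proofs of Main Results

**Proof of Theorem 1.** Let $q_i(\mathbf k)$ and $\pi_i(\mathbf k)$ denote sales and profit at the cost profile $\mathbf k$, averaged over any randomization by the rule. Positive NDC profits imply $m_i>0$.

(1) *Part (B).* The price limit, (H2), and (H3) give, at every profile,
$$
m_iq_i^N\le\pi_i\le(1+\varepsilon)m_iq_i. \tag{EC.5}
$$
Hence $q_j\ge q_j^N/(1+\varepsilon)$ for every $j$. If the NDC market is covered, then
$$
q_i\le1-\frac{1-q_i^N}{1+\varepsilon}=\frac{q_i^N+\varepsilon}{1+\varepsilon},
$$
and so $\pi_i\le m_i(q_i^N+\varepsilon)$. Averaging over rival costs at $k_i=\underline k_i$ yields
$$
\Pi_i(\underline k_i)\le\Pi_i^N(\underline k_i)\big[1+\varepsilon/Q_i^N(\underline k_i)\big].
$$
At any own cost, averaging (EC.5) gives $0<\Pi_i^N\le\Pi_i\le(1+\varepsilon)m_iQ_i$. By (EC.1) and $\Pi_i^N=m_iQ_i^N$,
$$
(\ln\Pi_i)'=-\frac{Q_i}{\Pi_i}\le-\frac1{(1+\varepsilon)m_i}=\frac{(\ln\Pi_i^N)'}{1+\varepsilon}\quad\text{a.e.}
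$$
Integrating from $\underline k_i$ proves (B).

(2) *Part (A).* A consumer's NDC utility is at least $v_i-p_i^N$. By (H1), no customer of seller $i$ therefore pays more than $p_i^N$, net of rebates. Part (B) applies with $\varepsilon=0$, and together with (H2) it gives $\Pi_i=\Pi_i^N$.

By (EC.1), $Q_i=Q_i^N$ almost everywhere. Since $q_i\ge q_i^N$ at every profile, we obtain $q_i=q_i^N$ at almost every profile. At such a profile, both inequalities in (EC.5) are equalities. Almost every customer of $i$ thus pays exactly $p_i^N$, and the seller receives the whole payment.

Such a customer has utility at most $v_i-p_i^N$, which is at most her NDC utility. By (H1), the two utilities are equal.

Nonbuyers make nonpositive net payments by (H1). The platform retains nothing from buyers and has $F\ge0$, so these payments are zero and $F=0$. Nonbuyers then have utility at most zero, and (H1) again gives equality with NDC.

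(3) *Part (C).* NDC prices are nondecreasing in cost. Indeed, (1) makes expected sales nonincreasing in cost. If a higher-cost type charged less than a lower-cost type, the two would have equal, positive sales, and the former would gain by charging the higher price.

For each profile of rival costs, let $E$ be the set of consumers who buy nothing at $k_i=\underline k_i$ and have $v_i-c\ge\underline k_i+\eta$. Choose $\eta>0$ so that the expected mass $e$ of $E$ is positive. By price monotonicity, these consumers buy nothing at any $k_i$.

Let sellers report their costs and charge the corresponding NDC prices. If seller $i$ reports a cost below $\underline k_i+\eta$, it also serves $E$ at the price $\underline k_i+\eta$. This adds $e(\underline k_i+\eta-k_i)$ to its expected profit.

Truthful reporting maximizes both the NDC component of profit and the added component. Other sellers are unaffected, and (H1)–(H3) hold. The added profit is positive with positive probability.

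(4) *The Hotelling example.* Suppose a seller with cost $k\le v-3$ charges $p>v-1$. Against a rival price $p'$, its demand is
$$
d=\big[\min\{v-p,\ (1+p'-p)/2\}\big]_+<1.
$$
Cut the price by $\Delta\in(0,p-v+1)$. Whenever $d>0$, demand rises by at least $\Delta/2$, so profit rises by at least $\Delta[(p-\Delta-k)/2-d]>0$. When $d=0$, profit does not fall.

Since $d>0$ with positive probability, the cut is profitable. Thus $p\le v-1$ in equilibrium, and the market is covered. ∎

**Proof of Lemma 1.** Discounting to a consumer who would pay the list price lowers revenue and tightens the quota. The seller therefore approaches the remaining consumers in decreasing order of valuation and charges them their valuations.

With list sales $q$ and total sales $Q\in[q,\lambda q]$, profit is $W(Q,k)-S(q)$. Because $S$ is strictly increasing, the seller sets $q=Q/\lambda$. The derivative of profit with respect to $Q$ is then $P(Q)+qP'(q)/\lambda-k$. Moreover,
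$$
M_\lambda(Q)=\frac{M(q)}\lambda+\frac{QP(Q)-qP(q)}Q=P(Q)+\frac{qP'(q)}\lambda. \tag{EC.6}
$$
By (3), $M_\lambda$ is strictly decreasing, so profit is strictly concave. Finally, $M\le M_\lambda<P$, so (3) has a unique solution, which lies in $[q^N,q^E)$. ∎

**Proof of Theorem 2.** Put $s=\sqrt\delta=(\lambda^2-1)/(\lambda^2+1)$.

(1) *Part (A).* We have
$$
\int_0^1\max\{u,1/\lambda\}\,du=\frac{1+\lambda^{-2}}2=\frac1{1+s}.
$$
Jensen's inequality applied to (3) gives $M(q^N)=k\ge M(Q^\lambda/(1+s))$. Since $M$ is decreasing,
$$
Q^\lambda\ge(1+s)q^N,\qquad q^\lambda\ge\frac{1+s}\lambda\,q^N=\sqrt{1-\delta}\;q^N. \tag{EC.7}
$$
The first inequality is the output guarantee. Combined with (EC.3), it gives $\Pi^\lambda\ge(1+s)\Pi^N$.

The second inequality and (EC.4) give $CS^\lambda\ge(1-\delta)CS^N$. The markup bound follows from $q^\lambda[P(q^\lambda)-k]\le\Pi^N$.

Because $P>k$ on $[q^N,Q^\lambda]$, (EC.4) also gives
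$$
SW^\lambda-SW^N\ge\int_{q^N}^{(1+s)q^N}m\,(2-t/q^N)\,dt=\Big(s-\frac{s^2}2\Big)\Pi^N.
$$
For linear demand, (EC.4) and (EC.7) hold with equality. In that case $CS^\lambda=(1-\delta)CS^N$ and $\Pi^\lambda=(1+s)\Pi^N$.

(2) *Part (B).* Write $Q=Q^\lambda$, $q=q^\lambda$, and $\mu=P(Q)-k$. By (EC.6), $\mu=-qP'(q)/\lambda>0$.

The function $\varphi(t)=t[P(t)-k]$ is concave, and $\varphi(Q)=\mu Q$. By (3), $M(q)\ge k$, so
$$
\varphi(q)=q[M(q)-k]-q^2P'(q)\ge\mu Q.
$$
Thus $\varphi\ge\mu Q$ throughout $[q,Q]$, and
$$
\Pi^\lambda=\varphi(q)+\int_q^Q\frac{\varphi(t)}t\,dt\ge(1+\ln\lambda)\,\mu Q. \tag{EC.8}
$$
Apply Lemma EC.1 with the quota as the reference rule, and let $h=g/(\Pi^\lambda)^{1+\ln\lambda}$. This function is locally Lipschitz. At almost every cost where $g>0$,
$$
(\Pi^\lambda)^{1+\ln\lambda}\,h'=g'+(1+\ln\lambda)\frac{Q}{\Pi^\lambda}\,g\le g'+\frac g\mu\le0.
$$
Hence
$$
h(k)\le\max\{h(\underline k),0\}\le \frac{L_0}{\Pi^\lambda(\underline k)^{1+\ln\lambda}},
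$$
which is (5). The limit follows from $\Pi^\lambda(k)\to0$.

(3) *Part (C).* Suppose first that $\delta>0$. For linear demand, a $\delta$-protective rule has $CS\ge CS^\lambda$. Part (B) therefore gives
$$
\limsup_{k\uparrow a}\Pi(k)/\Pi^N(k)\le1+s.
$$
Fix $x\in(s,1)$. If $Q\ge(1+x)q^N$ held at every cost, (EC.3) would give $\Pi\ge(1+x)\Pi^N$ at every cost, a contradiction. So $Q<(1+x)q^N$ at some cost.

For linear demand, $W$ is increasing up to $2q^N$, and $CS^N=\Pi^N/2$. At the cost just found, (2) gives
$$
SW-SW^N\le\Big(x-\frac{x^2}2\Big)\Pi^N,
$$
$$
V_{\rm data}=(SW-SW^N)+(CS^N-CS)\le\Big(x-\frac{x^2}2+\frac\delta2\Big)\Pi^N.
$$
Letting $x\downarrow s$ bounds all three infima.

A $0$-protective rule is $\delta'$-protective for every $\delta'\in(0,1)$, so the case $\delta=0$ follows by letting $\delta'\downarrow0$. Part (A) shows that the quota attains the bounds. ∎

**Proof of Proposition 1.** Let $\bar S(k)=(1-\delta)S(M^{-1}(k))$ on $(\inf M,a)$. This function is continuously differentiable with $\bar S'<0$. Let $K$ be its inverse, and put $Q_0=q^E(\underline k)$.

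(1) *Construction.* Solve
$$
z'(Q)=P(Q)-K(z(Q)),\qquad z(Q_0)=\bar S(\underline k),
$$
backward from $Q_0$. The right side is locally Lipschitz in $z$, so the solution is locally unique. Set $\kappa=K\circ z$. Then $\kappa'=(P-\kappa)/\bar S'(\kappa)$ and $\kappa(Q_0)=\underline k=P(Q_0)$.

We claim that $M<\kappa<P$ for $Q<Q_0$.

- Wherever $\kappa=P$, we have $(P-\kappa)'=P'<0$. Thus $P-\kappa$ is positive just below $Q_0$ and cannot return to zero as $Q$ decreases.
- Wherever $\kappa=M$, the identity $S'=P-M$ gives $\kappa'=M'/(1-\delta)$. For $\delta>0$ this means $(\kappa-M)'<0$, so $\kappa-M$ cannot reach zero as $Q$ decreases. For $\delta=0$, the function $z=S$ solves the same equation with $\kappa=M$, and uniqueness prevents the two solutions from meeting.

These bounds extend the solution to $(0,Q_0]$. They also show that $z$ is strictly increasing and that $\kappa$ decreases strictly from $a$ to $\underline k$.

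(2) *Implementation.* Let the seller choose total sales $Q\le Q_0$, and require the list price $P(q)$ for which $S(q)=z(Q)$. Because $\kappa>M$, we have $z(Q)<S(Q)$ and hence $q<Q$. The remaining units are sold at consumers' valuations.

Profit is $V(Q)-z(Q)-kQ$. It tends to zero as $Q\downarrow0$ and has derivative $\kappa(Q)-k$. The seller therefore chooses $Q^*=\kappa^{-1}(k)$, earns a positive profit, and leaves consumers exactly $\bar S(k)$. For $\delta=0$, this means $q=q^N$.

(3) *Optimality.* Apply Lemma EC.1 with this reference rule. Since $Q^*(\underline k)=q^E(\underline k)$, we have $g(\underline k)\le0$. For $k>\underline k$ we have $\mu>0$, so $g'<0$ almost everywhere on $\{g>0\}$. Hence $g\le0$ at every cost.

(4) *Linear demand.* Put $Y=a-k$ and $Q^*=(1+x)q^N$. The equation $[P(Q^*)-k]\,dQ^*/dk=\bar S'(k)$ becomes
$$
(1-x)\,Y\frac{dx}{dY}=x^2-\delta,
$$
with $x=1$ at $\underline k$. Separating variables gives (6). The integral diverges as $x\downarrow\sqrt\delta$, so $x$ stays above $\sqrt\delta$. The profit formula follows from $\Pi=W(Q^*,k)-\bar S(k)$. ∎

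**Proof of Proposition 2.** Personalized offers reach only nonbuyers, and different sellers' eligible sets are disjoint up to ties. A nonsubscriber therefore earns $\pi_i(p)$.

(1) *A subscriber's profit.* The mass of eligible consumers who need a discount of at most $z$ is
$$
N_i(z,p)=D_i(p-z\mathbf 1)-D_i(p).
$$
By condition 4 and the implicit function theorem, the equation $N_i=\sigma D_i$ has a $C^3$ solution $z_i(p,\sigma)$ near $(p^N,0)$, with $z_i(p,0)=0$.

For small $\sigma$ we have $z_i<p_i-k_i$, so the subscriber exhausts its quota. It earns $(1+\sigma)\pi_i(p)-L_i(p,\sigma)$, where
$$
L_i(p,\sigma)=\int_0^{z_i(p,\sigma)}\big[\sigma D_i(p)-N_i(z,p)\big]\,dz
$$
is the total discount. The function $L_i$ is $C^3$. Both $L_i$ and $\partial_\sigma L_i=z_iD_i$ vanish identically at $\sigma=0$.

(2) *First-order conditions.* Set $L_i=0$ for nonsubscribers. The first-order conditions are
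$$
H_i(p,\sigma):=\partial_i\pi_i(p)-\frac{\partial_iL_i(p,\sigma)}{1+\sigma}=0.
$$
The map $H$ is $C^2$. At $(p^N,0)$, both $H$ and $\partial_\sigma H$ vanish, and the price Jacobian is nonsingular. The implicit function theorem gives a solution $p(\sigma)=p^N+O(\sigma^2)$.

(3) *Global optimality.* By condition 3, each payoff is strictly concave in own price on a fixed interval around $p_i^N$, for small $\sigma$ and rival prices near $p_{-i}^N$.

At any own price, the payoff is at most $(1+\sigma)[\pi_i(p)]_+$, because no sale earns more than the list margin. Finite means imply that $\pi_i\to0$ as $p_i\to\infty$, uniformly in rival prices. By condition 1 and continuity, $[\pi_i]_+$ outside the fixed interval is bounded by a constant strictly below $\pi_i^N$, for all nearby rival prices. Hence $p(\sigma)$ is an equilibrium for small $\sigma$.

(4) *Payoffs.* Subscribers earn $(1+\sigma)\pi_i^N+O(\sigma^2)$, and nonsubscribers earn $\pi_i^N+O(\sigma^2)$. Each consumer's utility is $\max\{0,\max_j(v_j-p_j)\}$, which changes by $O(\sigma^2)$ uniformly across consumers. The stated expansions follow. ∎

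**Proof of Proposition 3.** The seller chooses list sales $q$ and personalized sales $\tau q$, where $\tau\in[0,\sigma]$. It serves identified consumers up to rank $\rho q$, where $\rho=1+\tau/\alpha$. With $k_\tau=k+c\tau/(1+\tau)$, its profit is
$$
f(q,\tau)=q[P(q)-k_\tau]+\alpha\int_q^{\rho q}[P(t)-k_\tau]\,dt.
$$
Sales below cost are unprofitable, so we may restrict attention to $\rho q\le q^E(k)<\bar q$. A maximum exists by continuity. It has $q>0$ because the positive NDC profit is feasible.

(1) *Consumer surplus.* At a maximum, the first-order condition in $q$ is
$$
k_\tau=\frac{1}{1+\tau}\left[M(q)+\alpha\int_1^\rho M(uq)\,du\right].
$$
The right side averages $M(uq)$ under a probability distribution for $u$ whose mean is $1/\theta(\tau)$. Jensen's inequality gives
$$
q\ge\theta(\tau)\,q^N(k_\tau)\ge\theta(\sigma)\,q^N(\tilde k),
$$
because $\theta$ and $q^N$ are decreasing and $k_\tau\le\tilde k$. Personalized buyers obtain zero net surplus, so $CS=S(q)$. The bound now follows from (EC.4).

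(2) *Profit.* Write $\theta=\theta(\sigma)$, and take $q=\theta\,q^N(\tilde k)$ and $\tau=\sigma$.

Suppose first that $\rho q<\bar q$. Applying (EC.4) at the cost $\tilde k$ gives
$$
\frac{f(q,\sigma)}{\Pi^N(\tilde k)}\ge2(1+\sigma)\theta-\Big(1+\sigma+\frac{\sigma^2}{2\alpha}\Big)\theta^2=(1+\sigma)\theta. \tag{EC.9}
$$

If $\rho q\ge\bar q$, let $\ell$ be the tangent to $P$ at $q^N(\tilde k)$. The lower bound on profit in (EC.9) equals
$$
q[\ell(q)-k]+\alpha\int_q^{\rho q}[\ell(t)-k-c]\,dt.
$$
Since $\ell(q^E(k))\le k$, the integrand is negative beyond $q^E(k)$. Stopping the offers at rank $q^E(k)$ respects the quota and, because $P\ge\ell$, earns at least this amount. ∎
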